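# Three Neurons Are Enough: The Price of Conditioning in RL with Neural Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) showed that reinforcement learning with a simulator is sample efficient when $Q^*$ is a bias-free two-layer ReLU network, the features cover a ball, and the MDP is deterministic, complete, or has a gap. Their bounds are polynomial in the condition number $\kappa$ of the weights. We determine how far this dependence can be improved.

Our first result is that it cannot be removed from the deterministic case. With three neurons, known deterministic transitions and exact rewards, finding a $1/4$-optimal policy can take $2^{\Omega(\min\{d,H\})}$ queries, where $d$ is the feature dimension and $H$ the horizon. With two neurons, or with one step, polynomially many queries suffice. The optimal dependence on the condition number is $\log\kappa$.

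Our second result concerns stochastic transitions under completeness or a gap. There the optimal sample complexity is $\epsilon^{-2}\min\{\kappa^{2/3},1/\epsilon\}$, up to logarithms and polynomial factors in the other parameters.

## 1 Introduction

Deterministic systems are usually regarded as the easy case of reinforcement learning (RL) with function approximation. If the horizon is finite and $Q^*$ is linear in known features, they can be solved with polynomially many samples [WVR13]. Exponential lower bounds for that linear setting therefore need another ingredient, such as noise [WAS21, WWK21] or approximation error [DKWY20].

Huang et al. [HHK+21] extended the positive picture to two-layer ReLU networks without biases. They assume a simulator and a feature map whose image contains a ball, and they recover the network level by level. Realizability suffices for deterministic transitions. Stochastic transitions are handled under completeness or a gap.

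All of these results require a full-rank weight matrix and pay a polynomial in its condition number $\kappa$. This cost looks like an artifact of the method, since an agent needs values and not weights. Indeed, any two-layer ReLU network can be learned in $L^2$ from polynomially many value queries, however badly conditioned it is [CKM21]. So we ask:

> *How much conditioning does RL with neural function approximation really need?*

We answer this question in each of the neural settings of [HHK+21]. Under completeness or a gap, conditioning can be dropped at the price of one extra factor $1/\epsilon$. In the deterministic realizable setting, dropping it makes the problem exponentially hard.

### 1.1 Summary of our results

**Table 1.** Simulator queries needed for networks of width $k$.

| | Det. (R) | Gap (R) | Stoch. (C) |
|---|---|---|---|
| [HHK+21] | $d\cdot\mathrm{poly}(\kappa,\lambda)$ | $\rho^{-2}\,\mathrm{poly}(\kappa)$ | $\epsilon^{-2}\,\mathrm{poly}(\kappa)$ |
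| Our lower bound ($k=3$) | $\min\{\log\kappa,\ d^{H/2-2}\}$ | $\rho^{-2}\min\{\kappa^{2/3},1/\rho\}$ | $\epsilon^{-2}\min\{\kappa^{2/3},1/\epsilon\}$ |
| Our upper bound | $\min\{d+\log\kappa,\ d^{H/2+1}\}$ | $\rho^{-2}\min\{\kappa^{2/3},1/\rho\}$ | $\epsilon^{-2}\min\{\kappa^{2/3},1/\epsilon\}$ |

The table should be read as follows.

- (R) means realizability, (C) means policy or Bellman completeness, and $\rho$ is the gap. The parameter $\lambda$ of [HHK+21] is a product of ratios of singular values and can be as large as $\kappa^{k-1}$.
- The first column (Theorems 3.2 and 3.4) fixes $H$, $k$ and the accuracy, takes $\kappa\ge d^3$, and hides powers of $\log d$. When $H$ grows, the lower bound is $\Omega(\min\{\log\kappa,2^{c\min\{d,H\}}\})$.
- Width three is the least possible for that lower bound. For $k\le2$, $\tilde O(dH^3)$ queries suffice with no conditioning.
- The other two columns (Theorems 4.1 and 4.2) hide logarithms and polynomial factors in $d,k,H$.

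### 1.2 Related Work

**Lower Bounds under Realizability.** The closest earlier result is due to Weisz, Amortila and Szepesvári [WAS21], who build on [DKWY20]. They prove an exponential lower bound for linear $Q^*$ using nearly orthogonal vectors and values that shrink geometrically along the horizon. We borrow both ideas. Their last level hides the remaining signal in random rewards, and by [WVR13] some randomness is necessary there. We show that three ReLU neurons can replace the randomness, even when every state offers a whole ball of features. The lower bound in [HHK+21] itself concerns polynomials and online access, and does not hold with a simulator.

**Neural Bandits.** A single neuron with a bias is exponentially hard already for $H=1$ [DYM21]. Bias-free networks of infinite width are hard to recover uniformly [DM23]. Neither obstruction applies to the class of [HHK+21], for which the one-step problem is easy.

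**Learning Networks from Queries.** Milli et al. [MSDH19] recover full-rank networks by bisection along a random line. Theorem 3.4(a) is an adaptation of their algorithm. Chen, Klivans and Meka [CKM21] remove the rank assumption for $L^2$ learning. They also observe that a three-neuron bump defeats bisection and forces polynomial dependence on $1/\epsilon$. Our spikes are homogeneous, full-rank versions of their bump, and we obtain hardness at constant $\epsilon$. Lemma C.2 uses an idea from [DWYZ23]: a random low-dimensional projection preserves a measure with few atoms up to polynomial distortion.

## 2 Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, deterministic rewards $r_h(s,a)\in[-1,1]$ and a fixed initial state $s_1$. Policies are deterministic. We write $Q_h^\pi,V_h^\pi,Q_h^*,V_h^*$ for the usual value functions and $\mathcal T_h$ for the Bellman optimality operator. A policy is $\epsilon$-optimal if $V_1^*(s_1)-V_1^\pi(s_1)\le\epsilon$. The gap $\rho$ is the infimum of the positive values of $V_h^*(s)-Q_h^*(s,a)$.

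A *query* submits any triple $(h,s,a)$ to the simulator and receives the reward and a sample of the next state. Algorithms may be adaptive and randomized, and their computation is unrestricted.

### 2.1 Function approximation

Let $B$ be the closed unit ball of $\mathbb R^d$ and let $\sigma(z)=\max\{z,0\}$.

**Definition 2.1 (Network classes).** $\mathcal N_k$ is the set of functions $f(x)=\sum_{i=1}^k v_i\sigma(w_i\cdot x)$ with $v_i\in\{\pm1\}$ and $\|W\|_F\le1$, where $W$ has rows $w_i$. The subclass $\mathcal N_{k,\kappa}$ also requires that $W$ have rank $k$ and $s_{\max}(W)/s_{\min}(W)\le\kappa$. We put $\mathcal N_{k,\infty}=\mathcal N_k$.

**Assumption 2.2 (Coverage).** The known feature maps $\phi_h:\mathcal S\times\mathcal A\to B$ have images containing $\delta B$, for a known $\delta\in(0,1]$. Each set $\phi_h(s,\mathcal A)$ is compact.

Up to rescaling, this is the setting of [HHK+21, Definition 3.1]. We identify $f$ with $f\circ\phi_h$. Given known classes $\mathcal F_h\subseteq\mathcal N_{k,\kappa}$, with $\mathcal F_{H+1}=\{0\}$, we call the MDP

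- *realizable* if $Q_h^*\in\mathcal F_h$ for all $h$;
- *policy complete* if $Q_h^\pi\in\mathcal F_h$ for all $\pi$ and $h$;
- *Bellman complete* if $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

**Notation.** We write $|x|$ for the Euclidean norm, $\bar x=(x_1,x_2,x_3)$, and $\|f\|=\sup_B|f|$. Vectors in $\mathbb R^3$ are padded with zeros. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Realizable $Q^*$ with Deterministic Transitions

### 3.1 Warmup: A spike made of three neurons

For $u=(1,u_2,u_3)$ with $|u|\le\sqrt2$, and for $0<4\eta\le\gamma\le1$, define
$$T_{u,\gamma,\eta}(x)=\sigma(u\cdot x+\gamma x_2)+\sigma(u\cdot x-\gamma x_2)-\sigma(2u\cdot x+\eta x_3).$$

**Lemma 3.1.** The function $T=T_{u,\gamma,\eta}$ has the following properties.

1. $\big|T(x)-\sigma(\gamma|x_2|-|u\cdot x|)\big|\le\eta|x_3|$. In particular $\|T\|\le5\gamma/4$.
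2. If $|u\cdot x|\ge\gamma|\bar x|$, then $T(x)=-\eta x_3\,\mathbf 1[u\cdot x>0]$.
3. Its weight matrix has rank three, Frobenius norm at most $4$, and condition number at most $C/\eta$.

*Proof.* Part 1 follows from the identity $\sigma(a+b)+\sigma(a-b)-\sigma(2a)=\sigma(|b|-|a|)$ and the fact that $\sigma$ is 1-Lipschitz. In part 2, each preactivation is zero or has the sign of $u\cdot x$.

For part 3, the squared Frobenius norm is at most $6+(2\sqrt2+1/4)^2<16$. The weight matrix is a fixed invertible matrix times $\mathrm{diag}(1,\gamma,\eta)$ times the matrix with rows $u,e_2,e_3$. The last factor has least singular value at least $1/2$, so $s_{\min}\ge c\eta$. ∎

Thus $T$ consists of a spike of height $\gamma$ in a thin slab and a step of size $\eta$ across the slab. Full rank forces the step to be present, and an exact observer can use it to find the slab by bisection. Both of our lower bounds work by hiding the step.

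### 3.2 Necessity of conditioning

**Theorem 3.2.** There is an absolute constant $C_0$ such that the following holds. Let $H\ge3$, $d\ge4$ and $n\ge1$ be integers with
$$nd\le\Big(\frac{d}{C_0\log(nd)}\Big)^{(H-2)/2},\tag{1}$$
and let $\kappa\ge C_0d^2\,8^n$. Then there is a finite family of MDPs, sharing their feature maps and their deterministic transitions, such that:

- $Q_h^*\in\mathcal N_{3,\kappa}$ at every level;
- $\phi_h(s,\mathcal A)\supseteq\frac14B$ at every level and every state;
- any algorithm making fewer than $n$ queries returns a $1/4$-optimal policy with probability at most $1/4$ on some member of the family.

**Corollary 3.3.** For $\min\{d,H\}\ge C$ and $d^3\le\kappa\le\infty$, finding a $1/4$-optimal policy requires $c\min\{\log\kappa,\,2^{c\min\{d,H\}}\}$ queries. For fixed $H\ge5$ and large $d$, it requires $c\min\{\log\kappa,\,\tilde\Omega(d^{H/2-2})\}$ queries.

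In particular, $\Omega(\log\kappa)$ queries can be necessary when $d$ and $H$ are both $O(\log\log\kappa)$. So no bound of the form $\mathrm{poly}(d,H,1/\epsilon)\cdot(\log\kappa)^{0.99}$ is possible.

**MDP construction.** Each state records the previous feature vector. Its actions are arranged so that its optimal value encodes any small value that $Q^*$ might have taken at the previous level. Small values are therefore never paid out as observable rewards. They are deferred to the next level. We use this device in three stages.

1. Levels $1,\dots,H-2$ each contain one unknown neuron. A query is nearly orthogonal to almost every candidate, so the scale can drop by about $\sqrt d$ per level.
2. At level $H-1$ the scale is small enough to fit in a spike that $n$ queries are unlikely to find. The step of this spike is deferred in turn.
3. Level $H$ stores that step in a much thinner spike. Its own step cannot be hidden. We place the candidate normals on a parabola, so that a query missing the slab reveals at most one bit.

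The proof is in Appendix A.1. The rewards take both signs. This cannot be avoided with such networks, since a full-rank network with a negative output weight is negative somewhere on every ball around the origin.

### 3.3 Matching upper bounds

**Theorem 3.4.** Suppose that the transitions are deterministic and Assumption 2.2 holds. Let $\epsilon,\zeta\in(0,1)$. Each of the following can be achieved with probability at least $1-\zeta$.

(a) If all $Q_h^*\in\mathcal N_{k,\kappa}$ with $\kappa<\infty$, an optimal policy is found with $O\big(Hk(d+\log(k\kappa H/\zeta))\big)$ queries.

(b) If all $Q_h^*\in\mathcal N_k$, an $\epsilon$-optimal policy is found with $\tilde O\big(H^2dk^2(Ck^3\sqrt d/\delta)^H/\epsilon\big)$ queries.

(c) If all $Q_h^*\in\mathcal N_2$, an $\epsilon$-optimal policy is found with $\tilde O(dH^3)$ queries.

Here $\tilde O$ hides powers of $\log(dkH/(\delta\epsilon\zeta))$. Part (a) shows that $\log\kappa$ is the right dependence. Part (b) shows that $H/2$ is the right exponent up to an additive constant, and that one step is easy. Part (c) shows that three neurons are needed. The proof is in Appendix A.2.

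## 4 Stochastic Transitions with Completeness or a Gap

### 4.1 Lower bound

**Theorem 4.1.** Let $d\ge3$, $C\le\kappa\le\infty$ and $0<\epsilon\le c$. There is a family of MDPs with $H=2$, $\delta=1$ and gap $2\epsilon$ on which finding an $\epsilon$-optimal policy with probability $1/2$ requires
$$c\,\epsilon^{-2}\min\{\kappa^{2/3},1/\epsilon\}$$
queries. Every member is policy complete for $\mathcal N_{3,\kappa}$ and Bellman complete for fixed known subclasses of $\mathcal N_{3,\kappa}$.

To see where $2/3$ comes from, hide a spike of height $\epsilon$ in one of $m$ slabs. Searching the slabs one at a time costs $m/\epsilon^2$ noisy queries. The weights have size $m\epsilon$, so the step can be as small as $m\epsilon/\kappa$, and detecting it costs $\kappa^2/(m\epsilon)^2$ queries. The two costs agree at $m=\kappa^{2/3}$. The proof is in Appendix B.1.

### 4.2 Upper bound

**Theorem 4.2.** Let Assumption 2.2 hold and let $1\le\kappa\le\infty$. Under policy or Bellman completeness, an $\epsilon$-optimal policy can be found with probability $1-\zeta$ using
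$$\tilde O\big(d^2\,\mathrm{poly}(k,H)\,\delta^{-2}\,\epsilon^{-2}\min\{\kappa^{2/3},1/\epsilon\}\big)$$
queries. Under realizability and a gap of at least $\rho\in(0,1)$, the same bound with $\epsilon=\rho$ yields an optimal policy.

The algorithm reconstructs the network on random segments, using two searches on each. A uniform grid succeeds when the weights are small. When they are large, conditioning makes the steps large too, and a noisy bisection succeeds. The proof is in Appendix B.2.

**Remark 4.3.** Completeness or a gap supplies unbiased samples of a network, so a spike of height far below $\epsilon$ can be ignored. Determinism supplies such samples only once the later levels have been solved exactly. By Theorem 3.2, an overlooked spike of height about $d^{-H/2}$ can cost a constant at the first level.

## 5 Conclusions

The polynomial dependence on the condition number in [HHK+21] can be lowered to $\log\kappa$ for deterministic MDPs and to $\kappa^{2/3}$ under completeness or a gap, and no further. Without conditioning, deterministic planning passes from polynomial to exponential complexity between two and three neurons.

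We have not optimized the polynomial factors in $d$, $k$ and $H$. Apart from Theorem 3.4(a), our upper bounds search over a net and are not computationally efficient. The construction for Theorem 3.2 uses continuous actions, as [HHK+21] does, and we do not know whether a constant number of actions would suffice.

---

## A Omitted Constructions and Proofs in Section 3

### A.1 Proof of Theorem 3.2

We first isolate the device that defers small values.

**Lemma A.1 (Deferral).** Let $q_{h,i}$, for $h\in[H]$ and $i\in[L]$, be positively homogeneous functions on $\mathbb R^d$. Suppose that there are numbers $p_h>0$ and points $z_{h,i}\in B$ such that:

- (P1) $q_{h,i}(z_{h,i})=p_h$ and $\|q_{h,i}\|\le2p_h$;
- (P2) $q_{h,i}(z_{h,l})\le p_h/2$ whenever $q_{h,l}\ne q_{h,i}$;
- (P3) $q_{h+1,i}=q_{h+1,l}$ implies $q_{h,i}=q_{h,l}$.

Then there are MDPs $\mathcal M_1,\dots,\mathcal M_L$ with common features and common deterministic transitions, with $\phi_1(s,\mathcal A)=B$ and $\phi_h(s,\mathcal A)\supseteq\frac14B$, such that $Q_h^*=q_{h,i}$ in $\mathcal M_i$. Moreover, for $h<H$, the reward in $\mathcal M_i$ at feature $x$ equals $-\frac34p_{h+1}$ whenever $|q_{h,i}(x)|\le p_{h+1}/4$.

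*Proof.* Take $\mathcal S=\mathcal A=B$ and $s_1=0$. For $h<H$, let $c_{h,i}(x)$ be $q_{h,i}(x)$ clipped to $[-p_{h+1}/4,\,p_{h+1}/4]$. Put $K_1(s)=B$ and
$$K_{h+1}(s)=\tfrac14B\ \cup\ \Big\{\Big(\tfrac34+\frac{c_{h,l}(s)}{p_{h+1}}\Big)z_{h+1,l}:\ l\in[L]\Big\}.$$
Let $\phi_h(s,a)=a$ if $a\in K_h(s)$, and $\phi_h(s,a)=0$ otherwise. The next state is $x=\phi_h(s,a)$. None of this depends on $i$. The rewards of $\mathcal M_i$ are
$$r_h=q_{h,i}(x)-c_{h,i}(x)-\tfrac34p_{h+1}\quad(h<H),\qquad r_H=q_{H,i}(x).$$

We claim that
$$\max_{K_{h+1}(s)}q_{h+1,i}=\tfrac34p_{h+1}+c_{h,i}(s).\tag{2}$$
The right side is at least $p_{h+1}/2$. By (P1) and (P3), it is the value at the $l$-th listed point whenever $q_{h+1,l}=q_{h+1,i}$. All the multipliers lie in $[1/2,1]$, so by (P2) the other listed points have value at most $p_{h+1}/2$. By (P1), so do the points of $\frac14B$. This proves (2).

Now $Q_H^*=q_{H,i}$, and backward induction with (2) gives $Q_h^*=r_h+\frac34p_{h+1}+c_{h,i}(x)=q_{h,i}(x)$. The last assertion is immediate from the formula for $r_h$. ∎

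**Parameters.** Set
$$M=8nd,\quad L=32n^2d\,2^n,\quad \tau=4\sqrt{\frac{\log(10M)}d},\quad\theta=12\tau,\quad\gamma=\frac1{32L^2},\quad\eta=\frac\gamma6.$$
Let $b=d/(C_0\log(nd))$. Condition (1) gives $b\ge1$. Since $\log(10M)\le5\log(nd)$, a large $C_0$ gives $\theta\le b^{-1/2}/48$. Using (1) again,
$$\theta\le\frac1{48},\qquad\theta^{H-2}\le\frac1{48nd}=\frac1{6M}.\tag{3}$$

The hidden index is $i\in[L]$. Let $j=j(i)\in[M]$ be its residue modulo $M$. For each level we define the network, and we say when a feature $x\in B$ *hits* the index $i$.

**Levels $h\le H-2$.** Take $w_1,\dots,w_M$ from Claim D.1 and put
$$q_{h,i}(x)=p_h\big[\sigma(w_j\cdot x)+\tau\sigma(x_1)+\tau\sigma(x_2)\big],\qquad p_h=\frac{\theta^{h-1}}2,\qquad z_{h,i}=w_j.$$
Properties (P1) and (P2) follow from that claim. The three rows are orthogonal, so the condition number is $1/\tau\le\sqrt d$.

Say that $x$ hits $i$ if $w_j\cdot x>\tau$. A feature hits at most $d$ residue classes. If $x$ does not hit $i$, then $0\le q_{h,i}(x)\le3\tau p_h=\theta p_h/4$.

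**Level $H-1$.** Put
$$q_{H-1,i}=\tfrac18T_{(1,-j/M,0),\,1/M,\,\eta},\qquad p_{H-1}=\frac1{12M},\qquad z_{H-1,i}=\tfrac23\,(j/M,\,1,\,0).$$
By Lemma 3.1(1), $q_{H-1,i}(z_{H-1,l})$ equals $p_{H-1}$ if $j(l)=j(i)$ and vanishes otherwise. Also $\|q_{H-1,i}\|\le5/(32M)\le2p_{H-1}$.

Say that $x$ hits $i$ if $|x_1-jx_2/M|<|x_2|/M$. A feature hits at most two residue classes. If $x$ does not hit $i$, then $|q_{H-1,i}(x)|\le\eta/8$.

**Level $H$.** With $t_i=i/(2L)$ and $u_i=(1,t_i^2,t_i)$, put
$$q_{H,i}=\tfrac18T_{u_i,\gamma,\eta},\qquad p_H=\frac\gamma{12},\qquad z_{H,i}=\tfrac23\,(t_i^2,\,1,\,-2t_i).$$
Then $z_{H,i}\in B$ and $u_i\cdot z_{H,l}=\frac23(t_i-t_l)^2$. Direct substitution gives $q_{H,i}(z_{H,i})=p_H$. For $l\ne i$ we have $(t_i-t_l)^2>\gamma$, so Lemma 3.1(1) gives $q_{H,i}(z_{H,l})\le\eta/8=p_H/4$. It also gives $\|q_{H,i}\|\le2p_H$.

Say that $x$ hits $i$ if $|u_i\cdot x|<\gamma|\bar x|$. If it does not, Lemma 3.1(2) gives
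$$q_{H,i}(x)=-\tfrac18\eta x_3\,\mathbf 1[u_i\cdot x>0].\tag{4}$$

A feature hits at most two indices. Otherwise the polynomial $P(t)=x_1+x_3t+x_2t^2$ would satisfy $|P|<\gamma|\bar x|$ at three points of $[0,1/2]$ spaced at least $1/(2L)$ apart. The coefficients of each Lagrange basis polynomial for these points have $\ell_1$ norm at most $(3/2)^2(2L)^2$. Hence $|\bar x|<27L^2\gamma|\bar x|$, which is impossible.

**Membership in the class.** The functions at level $H$ are distinct. At every other level, two functions coincide exactly when their residues do. So (P3) holds, and Lemma A.1 yields $\mathcal M_1,\dots,\mathcal M_L$.

All weight matrices have rank three and Frobenius norm at most one. Their condition numbers are at most $\max\{\sqrt d,C/\eta\}\le CL^2\le C_0d^28^n$. The rewards lie in $[-1,1]$, because $0\le q_{1,i}\le1$ on $B$ and $p_h\le1/4$ for $h\ge2$.

By (3), $\theta p_h\le p_{h+1}$ for all $h\le H-2$. Also $\eta/8=p_H/4$. So a query at a level $h<H$ that does not hit $i$ returns the reward $-\frac34p_{h+1}$, which carries no information.

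**Counting.** Take $i$ uniform on $[L]$. It suffices to consider deterministic algorithms, and we may assume that the algorithm makes exactly $n-1$ queries on every sequence of answers. Count the first action of its output policy as an $n$-th query, at level 1.

The *ideal run* for $i$ is the run in which rewards at levels $h<H$ are reported as $-\frac34p_{h+1}$ and rewards at level $H$ are reported by (4). Suppose that no query of this run hits $i$. Then it coincides with the true run on $\mathcal M_i$. The output has value at most $3\tau p_1<1/4$, while $V_1^*(s_1)\ge p_1=1/2$, so the algorithm fails. It remains to count the indices that are hit in their own ideal runs.

The ideal run depends on $i$ only through the bits $\mathbf 1[u_i\cdot x>0]$ of its level-$H$ queries. These bits divide $[L]$ into at most $2^n$ groups. Within a group $G$ all runs make the same queries, and $G$ is exactly the set of indices producing the prescribed bits on those queries.

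Each bit records whether a quadratic in $t_i$ is positive, so it changes at most twice as $i$ increases. Therefore $G$ is a union of at most $2n+1\le3n$ intervals of integers. Each residue class then has at most $|G|/M+3n$ members in $G$.

In one run, the queries at levels $h<H$ hit at most $nd$ residue classes, and those at level $H$ hit at most $2n$ indices. So the number of indices hit in their own ideal runs is at most
$$\sum_G\Big[nd\Big(\frac{|G|}M+3n\Big)+2n\Big]\le\frac L8+2^n\cdot4n^2d=\frac L4.$$
This proves Theorem 3.2. ∎

*Proof of Corollary 3.3.* Condition (1) is preserved when $n$ decreases. For $\kappa\ge d^3$ and large $d$, the condition on $\kappa$ holds for all $n\le c\log\kappa$. So it suffices to check (1) for the second term of each minimum.

Let $n=\lfloor2^{c\min\{d,H\}}\rfloor$ with $c$ small. If $n\ge d$, then $nd\le n^2\le2^{H-2}$ and the base in (1) is at least $4$. If $n<d$, then $nd\le d^2$ and the base is at least $\sqrt d$, which suffices for $H\ge10$.

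For fixed $H$, condition (1) holds with $n=\lfloor d^{H/2-2}/(C_0H\log d)^{H/2-1}\rfloor$. ∎

### A.2 Proof of Theorem 3.4

Work from $h=H$ down to $1$. Given $\hat Q_{h+1}$, put $\hat V_{h+1}(s)=\max_a\hat Q_{h+1}(s,a)$, with $\hat V_{H+1}=0$. For any $x\in\delta B$, one query at a pair with feature $x$ gives $r_h+\hat V_{h+1}(s')$. This differs from $Q_h^*(x)$ by at most $\|\hat Q_{h+1}-Q_{h+1}^*\|$. Allow failure probability $\zeta/H$ at each level, and return the greedy policy.

For (a), Lemma C.1 gives $\hat Q_h=Q_h^*$ by induction.

For (b) and (c), let $A=Ck^3\sqrt d/\delta\ge2$ be the factor in Proposition C.5(a), and put $e_h=\epsilon A^{1-h}/4$. Applying that proposition at level $h$ with $\beta=e_{h+1}$ gives $\|\hat Q_h-Q_h^*\|\le e_h$ by induction. A greedy action at level $h$ loses at most $2e_h$ in $Q_h^*$, so the policy loses at most $2\sum_he_h\le\epsilon$. Since $1/\beta\le4A^H/\epsilon$ throughout, the query bounds follow. ∎

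## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Let $m=\lfloor c_1\min\{\kappa^{2/3},1/\epsilon\}\rfloor$ for a small constant $c_1\le1/12$. The hypotheses let us assume $m\ge4$. For $j\in[m]$, put
$$f_j=3m\epsilon\,T_{(1,-j/m,0),\,1/m,\,\eta},\qquad\eta=\tfrac14m^{-3/2},\qquad z_j=\tfrac23\,(j/m,\,1,\,0).$$
By Lemma 3.1, $f_j\in\mathcal N_{3,\kappa}$, $\|f_j\|\le4\epsilon\le1/4$, and $f_j(z_l)=2\epsilon\,\mathbf 1[j=l]$. At any $x\in B$, at most two of the spike terms in Lemma 3.1(1) are nonzero. Hence
$$\sum_jf_j(x)^2\le(3m\epsilon)^2\cdot2\Big(\frac2{m^2}+m\eta^2\Big)\le40\epsilon^2.\tag{5}$$

Take $\mathcal S=B\cup\{s_1\}$, where $s_1$ is a new state, and $\mathcal A=[m]$. At both levels, let $\phi(s_1,a)=z_a$ and $\phi(s,a)=s$ for $s\in B$. Define $\mathcal M_j$ as follows, where $x$ is the current feature.

- At level 1 the reward is zero. The next state is $e_1$ with probability $\frac12+f_j(x)$, and $e_2$ otherwise.
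- At level 2 the reward is $q(x)=\frac12(\sigma(x_1)-\sigma(x_2)+\sigma(x_3))$. Note that $q\in\mathcal N_{3,1}$.

Every policy has $Q_2^\pi=q$ and $Q_1^\pi=f_j$. This gives policy completeness, and Bellman completeness for $\mathcal F_1=\mathcal N_{3,\kappa}$ and $\mathcal F_2=\{q\}$.

Actions differ only at $s_1$. There the gap is $2\epsilon$ at level 1 and $1/(3m)\ge2\epsilon$ at level 2. An $\epsilon$-optimal policy must choose $j$ as its first action.

Let $P_j$ be the law of an $n$-query interaction with $\mathcal M_j$. Let $P_0$ be the law when $f_j$ is replaced by zero. For $|y|\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+y)\big)=-\tfrac12\log(1-4y^2)\le4y^2.$$
The chain rule and (5) give $\sum_j\mathrm{KL}(P_0\|P_j)\le160n\epsilon^2$. By Pinsker's and Jensen's inequalities, the average success probability is at most
$$\frac1m+\sqrt{\frac{80n\epsilon^2}m}.$$
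For this to reach $1/2$ we need $n\ge m/(1280\epsilon^2)$. ∎

### B.2 Proof of Theorem 4.2

We use the backward reductions of [HHK+21, Section 3], with Proposition C.5(b) as the recovery step. At each level $\pi_h$ is greedy for the recovered $\hat Q_h\in\mathcal F_h$. Every sample below is bounded by $H+k$ and costs at most $H$ queries.

**Policy completeness.** Rollouts of $\pi_{h+1},\dots,\pi_H$ are unbiased for $Q_h^\pi\in\mathcal F_h$. Recover this function to accuracy $\epsilon/(2H)$. Then $\sup(V_h^*-V_h^\pi)\le\sup(V_{h+1}^*-V_{h+1}^\pi)+\epsilon/H$, so $\pi$ is $\epsilon$-optimal.

**Bellman completeness.** The samples $r_h+\max_a\hat Q_{h+1}(s',a)$ are unbiased for $\mathcal T_h\hat Q_{h+1}\in\mathcal F_h$. Recover this function to accuracy $\epsilon/(2H^2)$. Since $\mathcal T_h$ is nonexpansive, $|\hat Q_h-Q_h^*|\le\epsilon/(2H)$ at every state-action pair. So $\pi$ is $\epsilon$-optimal.

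**Gap.** If $\pi_{h+1},\dots,\pi_H$ are optimal at every state, their rollouts are unbiased for $Q_h^*$. Recovery to accuracy $\rho/3$ makes $\pi_h$ optimal at every state as well. ∎

## C Neural Network Recovery

Throughout, $g,g'$ are independent standard Gaussian vectors and $F(t)=f(g+tg')$. Each nonzero row $w_i$ gives $F$ a *kink* at $t_i=-(w_i\cdot g)/(w_i\cdot g')$. A *random segment* is the set $\{g+tg':|t|\le1\}$. We evaluate $f$ outside $\delta B$ through
$$f(x)=\frac{|x|}{\delta}\,f\Big(\frac{\delta x}{|x|}\Big).\tag{6}$$
We repeatedly use that a Gaussian variable with standard deviation at least $s$ lies in $[-y,y]$ with probability at most $y/s$.

### C.1 Exact recovery

**Lemma C.1 (adapted from [MSDH19]).** Any $f\in\mathcal N_{k,\kappa}$ with $\kappa<\infty$ can be recovered exactly, with probability $1-\zeta$, from $O(k(d+\log(k\kappa/\zeta)))$ exact values.

*Proof.* Put $u_i=w_i/|w_i|$. For $i\ne j$, the distance from $u_j$ to the span of $u_i$ is at least $1/\kappa$. So, given $g'$ and $u_i\cdot g$, the variable
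$$u_j\cdot(g+t_ig')=(u_j\cdot g')(t_i-t_j)$$
is Gaussian with standard deviation at least $1/\kappa$. It follows that $\Pr[|t_i-t_j|\le\Delta]\le\kappa\Delta$. Each $t_i$ is standard Cauchy.

Take a uniform grid of spacing at most $\zeta/(3\kappa k^2)$ on $[-3k/\zeta,3k/\zeta]$, with $D=\mathrm{poly}(k,\kappa,1/\zeta)$ points. With probability $1-\zeta$, three things hold:

- all kinks lie in this range;
- no cell contains two kinks;
- no grid point $g+tg'$ is within $\zeta/(3kD)$ of a hyperplane $u_i^\perp$.

By the last property, finite differences give exact directional derivatives at grid points.

The $2^k$ subset sums of the vectors $v_iw_i$ are distinct, and almost surely so are their inner products with $g'$. Thus $F$ has equal slopes at two grid points exactly when no kink lies between them. Bisection finds all $k$ cells containing kinks with $O(k\log D)$ queries.

Another $O(dk)$ queries give the gradient jumps $J_i=v_i\,\mathrm{sign}(w_i\cdot g')\,w_i$ across these cells. Then $v_i=\mathrm{sign}(J_i\cdot g')$ and
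$$f(x)=\tfrac12\sum_iv_i|J_i\cdot x|+\tfrac12\sum_{l=1}^d\big(f(e_l)-f(-e_l)\big)x_l.\qquad∎$$

### C.2 From segments to the ball

**Lemma C.2.** If $f$ is a linear combination of $m$ bias-free ReLU neurons, then $\max_{|t|\le1}|F(t)|\ge c\|f\|/m^3$ with probability at least $1/5$.

*Proof.* Write $f(x)=\ell\cdot x+e(x)$, where $e(x)=\sum_ia_i|u_i\cdot x|$ involves at most $m$ pairwise nonparallel unit vectors. Let $Z$ be the maximum of $|f|$ on the ellipse $\{g\cos\vartheta+g'\sin\vartheta\}$. The ellipse is symmetric, so $|\ell\cdot x|$ and $|e(x)|$ are also at most $Z$ on it.

Let $Py=(g\cdot y,\,g'\cdot y)$. A standard Gaussian $2\times2$ matrix has least singular value below $a$ with probability at most $3a$, since one column must then lie within $\sqrt2a$ of the span of the other. Take $a=c/m^2$. With probability at least $0.9$,
$$|\ell\cdot g|\ge c|\ell|,\qquad |Py|\ge a|y|\quad\text{for all }i,j\text{ and all }y\in\mathrm{span}(u_i,u_j).$$
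Work on this event.

Write $Pu_i=b_i(\cos\alpha_i,\sin\alpha_i)$ with $b_i\ge a$. Fix $x\in B$ and put $\psi_i=|u_i\cdot x|/b_i\in[0,1/a]$. Then
$$|\psi_i-\psi_j|\le\min_\pm\Big|\frac{u_i}{b_i}\pm\frac{u_j}{b_j}\Big|\le\frac{\mathrm{dist}(\alpha_i-\alpha_j,\pi\mathbb Z)}a.$$
Let $\psi$ be the piecewise linear function on $\mathbb R/\pi\mathbb Z$ interpolating $\psi(\alpha_i)=\psi_i$. Its values and slopes are bounded by $1/a$. So the signed measure $\nu=\psi''+\psi$ has total variation at most $(2m+\pi)/a$.

On $\mathbb R/\pi\mathbb Z$, the distribution $|\sin|''+|\sin|$ is twice the unit mass at zero. Hence $\psi=\frac12|\sin|*\nu$, and
$$e(x)=\sum_ia_ib_i\,\psi(\alpha_i)=\frac12\int\sum_ia_ib_i|\sin(\alpha_i-\vartheta)|\,d\nu(\vartheta)=\frac12\int e(g'\cos\vartheta-g\sin\vartheta)\,d\nu(\vartheta).$$
Together with $|\ell|\le CZ$, this gives $\|f\|\le Cm^3Z$.

By homogeneity, $|f|$ reaches at least $Z$ on one of the four sides of the parallelogram with vertices $\pm g\pm g'$. Each side is distributed as a random segment, and $0.9/4>1/5$. ∎

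**Lemma C.3.** Let $f$ belong to a known class $\mathcal F\subseteq\mathcal N_k$ and let $\alpha\in(0,1]$. Draw $R\ge C(dk\log(2dk/\alpha)+\log(1/\zeta))$ independent random segments. With probability $1-\zeta$, the following holds. From any estimates of $f$ that are uniformly $\alpha$-accurate on at least 97% of the segments, one can compute $\hat f\in\mathcal F$ with $\|\hat f-f\|\le Ck^3\alpha$.

*Proof.* Fix a net of $\mathcal F$, contained in $\mathcal F$, of radius $\alpha/(C\sqrt d)$. Covering the weights shows that its log-cardinality can be taken to be $O(dk\log(2dk/\alpha))$. By Hoeffding's inequality, Lemma C.2 and a union bound, with probability $1-\zeta$:

- at least 98% of the segments lie in $C\sqrt d\,B$;
- every net element at distance more than $Ck^3\alpha$ from $f$ differs from $f$ by more than $3\alpha$ somewhere on each of at least 10% of the segments.

Output any net element that is within $2\alpha$ of the estimates on at least 95% of the segments. The element nearest to $f$ qualifies. Any qualifying element is within $3\alpha$ of $f$ on at least 92% of the segments, and so is within $Ck^3\alpha$ of $f$. ∎

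### C.3 Recovery from inexact values

For a set $S$ of kinks, put $z_S(t)=\sum_{l\in S}v_l|w_l\cdot g'|(t-t_l)$. If the kinks in $S$ are consecutive, $z_S$ is the affine piece of $F$ to their right minus the affine piece to their left.

Call $(g,g')$ *regular* if no kink is rational and:

- (R1) $|g|+3|g'|\le C\sqrt d$;
- (R2) $F$ is $Ck\,s_{\max}(W)$-Lipschitz;
- (R3) if $W$ has rank $k$, then $|z_S(t_i)|>c\,s_{\min}(W)/k^3$ for every set $S$ of two or more consecutive kinks, where $t_i$ is the leftmost kink of $S$.

> **Algorithm 1: Refine($\eta$).** Start with $I=[-1,1]$.
>
> 1. Let $3I$ be the concentric interval three times as long as $I$. Divide it into $D=3(k+1)$ equal cells.
> 2. Evaluate $F$ to within $\eta$ at all cell endpoints.
> 3. If $|I|\le\eta$, or if some affine function is within $\eta$ of all these values, declare $I$ a leaf.
> 4. Otherwise recurse on the two halves of $I$.

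**Lemma C.4.** Let $f\in\mathcal N_k$ and $\eta\in(0,1]$.

1. The pair $(g,g')$ is regular with probability at least $0.99$.
2. Refine($\eta$) makes $O(k^2\log(2/\eta))$ evaluations.
3. There is a constant $C_1$ with the following property. Suppose that the pair is regular, and that either $k\le2$, or $W$ has rank $k$ and $s_{\min}(W)\ge C_1k^4\eta$. Then on each leaf, $F$ is within $Ck\eta$ of an affine function.

*Proof.* (1) Almost surely no kink is rational. Markov's inequality gives (R1) and (R2), since $\sum_i|w_i\cdot g'|$ bounds the Lipschitz constant.

For (R3), fix $l$ and condition on $g'$ and on $w_j\cdot g$ for all $j\ne l$. This fixes all the other kinks, while $w_l\cdot g$ remains Gaussian with standard deviation at least $s_{\min}(W)$.

There are at most $k^2$ nonempty sets $S'$ that are consecutive among the other kinks. For each one, with leftmost kink $t_i$, the value $z_{S'\cup\{l\}}(t_i)$ is a constant plus or minus $w_l\cdot g$. So it lies in $[-y,y]$ with probability at most $y/s_{\min}(W)$. Every set in (R3) has this form, with $l$ its rightmost kink. A union bound over at most $k^3$ cases proves the claim.

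(2) An interval $I$ is split only if $3I$ has a kink in its interior. So at most $3k$ intervals are split at each of the $O(\log(2/\eta))$ depths.

(3) If $|I|\le\eta$, use (R2). Otherwise subtract the fitted affine function from $F$, obtaining $G$ with $|G|\le2\eta$ at the cell endpoints. Call a cell *clean* if it contains no kink. On a clean cell $G$ is affine, and this affine function is bounded by $6D\eta$ on all of $3I$.

Each outer third of $3I$ has $k+1$ cells and hence a clean one. So every point of $I$ lies in a clean cell or between two successive clean cells. In the second case, let $\ell_-,\ell_+$ be their affine functions and let $S$ be the set of kinks between them.

If $|S|\le2$, then $G$ equals $\ell_-$ or $\ell_+$ at each of these kinks. So $|G|\le6D\eta$ between the two cells.

If $|S|\ge3$, then $k\ge3$ and $|z_S|=|\ell_+-\ell_-|\le12D\eta$ on $3I$. For large $C_1$ this contradicts (R3). ∎

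**Proposition C.5.** Let $f$ belong to a known class $\mathcal F\subseteq\mathcal N_k$. Each of the following procedures succeeds with probability $1-\zeta$.

(a) Put $A=Ck^3\sqrt d/\delta$. Suppose that queries on $\delta B$ return $f$ with arbitrary errors of size at most $\beta$, where $0<\beta\le1/A$. Then one can find $\hat f\in\mathcal F$ with $\|\hat f-f\|\le A\beta$ using $O(Rk/\beta)$ queries, where $R=O(dk\log(dk/\beta)+\log(1/\zeta))$. If $k\le2$, then $O(R\log(1/\beta))$ queries suffice.

(b) Suppose that $\mathcal F\subseteq\mathcal N_{k,\kappa}$ and that queries on $\delta B$ return independent unbiased samples of $f$ bounded by $b\ge1$. For $\epsilon\in(0,1)$, one can find $\hat f\in\mathcal F$ with $\|\hat f-f\|\le\epsilon$ using
$$\tilde O\big(d^2\,\mathrm{poly}(k)\,b^2\delta^{-2}\epsilon^{-2}\min\{\kappa^{2/3},1/\epsilon\}\big)$$
queries.

*Proof.* Draw segments as in Lemma C.3 and skip those violating (R1). With high probability at least 97% of all the segments are regular. So it suffices to estimate $F$ on $[-1,1]$ for regular pairs.

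We always use the linear interpolant of the estimates at the nodes of a partition. If $F$ is within $E$ of an affine function on each piece and the estimates have error $E'$, the interpolant has error at most $2E+E'$. This remains true for any refinement of the partition.

(a) By (6) and (R1), one query evaluates $F$ at any point of $[-3,3]$ to within $\eta=C\sqrt d\,\beta/\delta$. By (R2), a uniform grid with $O(k/\beta)$ points gives error $O(\eta)$. If $k\le2$, so do the leaves of Refine($\eta$). Now apply Lemma C.3.

(b) By (6) and Hoeffding's inequality, an evaluation to within $\eta$ costs $\tilde O(db^2/(\delta\eta)^2)$ queries. A union bound makes all evaluations accurate, and we abort if the bound of Lemma C.4(2) is exceeded. Put $\alpha=c\epsilon/k^4$.

If $\kappa^{2/3}\ge1/\alpha$, use a uniform grid with $O(1/\alpha)$ points, each evaluated to within $\alpha$. By (R2) the error is $O(k\alpha)$.

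Otherwise put $\eta=\alpha\kappa^{-1/3}$. Take the common refinement of the leaves of Refine($\eta$) and a uniform grid with $\lceil k^4\kappa^{2/3}\rceil$ cells. Evaluate the grid points to within $\alpha$. There are two cases.

- If $s_{\min}(W)\ge C_1k^4\eta$, Lemma C.4(3) applies on every leaf.
- If not, then $s_{\max}(W)\le C_1k^4\kappa\eta=C_1k^4\kappa^{2/3}\alpha$. By (R2), $F$ varies by $O(k\alpha)$ on every grid cell.

In either case the interpolant has error $O(k\alpha)$, and Lemma C.3 gives $\|\hat f-f\|\le\epsilon$.

Finally, on one segment, the sum of the inverse squared tolerances of all evaluations is $\tilde O(\mathrm{poly}(k)\,\alpha^{-2}\min\{\kappa^{2/3},1/\alpha\})$. There are $\tilde O(dk)$ segments, which gives the stated count. ∎

## D Technical Claims

**Claim D.1.** Let $d\ge4$ and suppose $\tau=4\sqrt{\log(10M)/d}\le1/24$. There are unit vectors $w_1,\dots,w_M\in\mathbb R^d$, vanishing in the first two coordinates, such that:

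- $w_j\cdot w_l\le1/2$ for $j\ne l$;
- every $x\in B$ satisfies $w_j\cdot x>\tau$ for at most $d$ indices $j$.

*Proof.* Let $d'=d-2\ge d/2$. Choose the remaining coordinates independently and uniformly from $\{\pm1/\sqrt{d'}\}$. By Hoeffding's inequality, the first property fails with probability at most $M^2e^{-d'/8}<1/4$.

Let $y_0=\sqrt{2d'\log(10M)}$. For a set $S$ of $d'$ indices and a unit vector $y\in\mathbb R^{d'}$, Hoeffding's inequality gives
$$\Pr\Big[\sum_{j\in S}w_j\cdot y>y_0\Big]\le e^{-y_0^2/2}=(10M)^{-d'}.$$
Take a union bound over at most $M^{d'}$ sets and over a $1/2$-net of the sphere with at most $5^{d'}$ points. With probability at least $1-2^{-d'}\ge3/4$, every such $S$ satisfies
$$\Big|\sum_{j\in S}w_j\Big|\le2y_0\le d'\tau.$$
Then no $x\in B$ has $w_j\cdot x>\tau$ for $d'$ different indices. Both properties therefore hold with positive probability. ∎
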